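# Strong Uniquely Solvable Puzzles and Matrix Multiplication: The Exact Block Slice Rank Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Le showed that a single simplifiable strong uniquely solvable puzzle (SUSP) bounds the matrix multiplication exponent $\omega$ as well as an infinite family of the same capacity does, and they found one that gives $\omega\le 2.505$. We study how far this approach can go. We show that a simplifiable SUSP of width $k$ has at most $(3/2)^{4k/3}$ rows and that the SUSP capacity is at most $(3/2)^{4/3}<1.7171$. This improves the bound $1.7357$ implicit in earlier work. It follows that the SUSP bounds of Cohn et al. and of Anderson and Le never go below $10\log_3 2-4>2.309$. Our main technical result is that $(3/2)^{4/3}$ is exactly the best constant obtainable from the slice rank of a block tensor chosen independently of the puzzle. This holds over every field, for blocks of any size, and for tensors that need not be products over the columns. The capacity itself remains undetermined.

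## 1 Introduction

The exponent $\omega$ is the infimum of the numbers $c$ such that two $n$-by-$n$ matrices can be multiplied with $O(n^c)$ arithmetic operations. Coppersmith and Winograd proved $\omega<2.376$ [CW90], and refinements of their method have reached about $2.3712$ [D+26]. A recent argument of a different kind gives $\omega\le 9/4$ over the complex numbers [OAI26].

The group-theoretic framework of Cohn and Umans [CU03, CKSU05] derives bounds on $\omega$ from combinatorial objects called *strong uniquely solvable puzzles* (SUSPs). An $(s,k)$-puzzle is a set of $s$ rows in $\{1,2,3\}^k$, and the bound improves as $s^{1/k}$ grows. The best asymptotic value of $s^{1/k}$ is the *SUSP capacity* $C$. Cohn et al. proved $C\ge 2^{2/3}$, which gives $\omega<2.48$.

Anderson, Ji, and Xu began a computer search for large SUSPs [AJX23]. Anderson and Le continued it with *simplifiable* SUSPs, which can be verified in polynomial time and are closed under products [AL23]. Their simplifiable $(23,7)$-SUSP gives $\omega\le 2.505$. They note that the cap set theorem keeps this approach some distance from $\omega=2$, and that they know no concrete value for the distance. This suggests two questions: *How large can these puzzles be? How strong a limit can the method behind the cap set theorem prove?*

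### 1.1 Our Contributions

We give a new bound for the first question. We answer the second exactly, for tensors that do not depend on the puzzle. Throughout, let

$$\kappa=(3/2)^{4/3}=1.71707\ldots$$

**Theorem 1.** *Every local or simplifiable $(s,k)$-SUSP has $s\le\kappa^k$. Every $(s,k)$-SUSP has $s!\le\kappa^{sk}$, and so $s<e\kappa^k$. In particular, $C\le\kappa$.*

**Corollary 1.** *Every upper bound on $\omega$ given by [CKSU05, Corollary 3.6] or [AL23, Theorem 2] is at least $10\log_3 2-4=2.30929\ldots$*

The proof of Theorem 1 is a short combination of known tools. It attaches a vector space to every possible row, and builds a tensor that splits into one diagonal block per row when it is restricted to a local SUSP. The size of the puzzle is then at most the slice rank of the tensor divided by the slice rank of a block. We call this the *block slice rank bound*.

This argument leaves many choices open: the field, the dimensions of the blocks, and every entry that is not forced to vanish. Such choices matter. Using blocks recently lowered the exponential bound for sunflower-free families [CDF26]. Let $R_{\mathbb F}(k)$ be the best block slice rank bound for width $k$ over the field $\mathbb F$ (Definition 3). We determine its growth rate.

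**Theorem 2.** *For every field $\mathbb F$ and every positive multiple $k$ of $3$,*

$$\frac{\kappa^k}{3(k+1)\,4^{\sqrt k}}\;\le\;R_{\mathbb F}(k)\;\le\;3\kappa^k .$$

The lower bound is the main new argument. It shows that no choice of block tensor improves the constant in Theorem 1. It does not construct puzzles, and it does not cover tensors that are tailored to a particular puzzle.

### 1.2 Related Work

Cohn et al. proved $C\le 3/2^{2/3}<1.89$ and conjectured equality. Alon, Shpilka, and Umans related SUSPs to tricolored sum-free sets in $\mathbb Z_3^n$ [ASU13]. Blasiak et al. [BCC+17] bounded those sets by $O(2.7552^n)$, using the method of [CLP17, EG17], and so refuted the conjecture. Together these results give $C\le 2.7552/2^{2/3}<1.7357$, which corresponds to a limit of $2.279$ on $\omega$. This is the best previous bound that we know.

The capacity bound in Theorem 1 can also be obtained by running the reductions of [CKSU05, BCC+17] in powers of $\mathbb Z_2^2$ in place of $\mathbb Z_3$. We have not seen this recorded. We give a direct proof because Theorem 2 needs one that works over every field.

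Slice rank is due to Tao; see [ST16, BCC+17]. Christandl et al. study it as a bound on the Shannon capacity of hypergraphs, and prove barriers for it by constructing large induced matchings [CFTZ22]. Allowing blocks is the tensor analogue of the fractional Haemers bound [BC19].

The closest work to our lower bound is the quasi-additivity inequality of Costa and Della Fiore [CDF26, Theorem 3.1]. They consider a tensor on spaces $V_1\oplus V_0$ with the same vanishing pattern as one column of a puzzle, and compare its upper support functional with those of the two pure blocks. Their proof pairs basis vectors across the two summands and averages costs. Lemmas 5 and 6 use the same two ideas. We apply them to the three *mixed* blocks, which correspond to the symbols of a puzzle, and we use a potential that controls slice rank itself through all $k$ columns. The covers in Section 4.1 are related to Derksen's $G$-stable rank [Der22].

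### 1.3 Organization

Section 2 reviews puzzles and defines the block slice rank bound. Section 3 proves Theorem 1 and the upper bound in Theorem 2. Section 4 proves the lower bound in Theorem 2. Section 5 derives the limit on $\omega$ and compares our bounds with known puzzles. Section 6 lists open problems.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. An *$(s,k)$-puzzle* is a set $P\subseteq[3]^k$ of $s$ rows. A triple of rows $(u,v,w)$ is *blocked at column $i$* if exactly two of the conditions $u_i=1$, $v_i=2$, $w_i=3$ hold. It is *blocked* if it is blocked at some column.

**Definition 1 ([CKSU05]).** A puzzle $P$ is an *SUSP* if, for all permutations $\pi_1,\pi_2,\pi_3$ of $P$ that are not all equal, some triple $(\pi_1(r),\pi_2(r),\pi_3(r))$ is blocked. It is a *local SUSP* if every triple of its rows that are not all equal is blocked.

The capacity $C$ is the largest constant such that SUSPs of width $k$ and size $(C-o(1))^k$ exist for infinitely many $k$. The product of two puzzles consists of all concatenations of a row of the first with a row of the second. We need only one fact about simplifiable SUSPs: every power of one is an SUSP [AL23, Section 4].

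Subsets, products, and column permutations of local SUSPs are local SUSPs. So is the image of a local SUSP under the relabeling $\tau:1\mapsto2\mapsto3\mapsto1$, because $(u,v,w)$ is blocked exactly when $(\tau w,\tau u,\tau v)$ is. A row is *balanced* if it uses each symbol $k/3$ times, and a puzzle is balanced if all its rows are.

**Proposition 1 ([CKSU05, Proposition 6.3]).** *If there is an $(s,k)$-SUSP, then there is a local $(s!,sk)$-SUSP.*

Its rows are the concatenations of the $s$ original rows in all possible orders.

### 2.1 From SUSPs to Bounds on $\omega$

The bounds in [CKSU05, Corollary 3.6] and [AL23, Theorem 2] all have the form

$$\omega\le 3\cdot\frac{\log m-\log c}{\log(m-1)},\qquad m\ge3\text{ an integer}.\tag{1}$$

Here $c$ is the capacity of a family of SUSPs, or $(s!)^{1/(sk)}$ for a single $(s,k)$-SUSP, or $s^{1/k}$ for a simplifiable $(s,k)$-SUSP.

### 2.2 From SUSPs to Tensors

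A *tensor* is a trilinear form $S:X\times Y\times Z\to\mathbb F$ on finite-dimensional spaces. Its *slice rank* $\operatorname{sr}(S)$ is the least value of

$$\operatorname{codim}X'+\operatorname{codim}Y'+\operatorname{codim}Z'$$

over subspaces $X',Y',Z'$ such that $S$ vanishes on $X'\times Y'\times Z'$. This is equivalent to the usual definition [ST16]. Composing $S$ with linear maps in its three arguments does not increase the slice rank. In particular, neither does restricting it to subspaces.

**Definition 2 (Block Tensor).** A *block tensor of width $k$* is a tensor $S$ on spaces

$$X=\bigoplus_{u\in[3]^k}X_u,\qquad Y=\bigoplus_{u\in[3]^k}Y_u,\qquad Z=\bigoplus_{u\in[3]^k}Z_u$$

that vanishes on $X_u\times Y_v\times Z_w$ whenever $(u,v,w)$ is blocked. Its *diagonal block* $S_u$ is its restriction to $X_u\times Y_u\times Z_u$.

The summands may have any dimensions, including zero. No product structure is assumed.

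**Definition 3 (Block Slice Rank Bound).** Let $3\mid k$. For a block tensor $S$ of width $k$, let $d(S)$ be the average of $\operatorname{sr}(S_u)$ over the balanced rows $u$. Define $R_{\mathbb F}(k)$ to be the infimum of $\operatorname{sr}(S)/d(S)$ over all such tensors over $\mathbb F$ with $d(S)>0$.

To see why this ratio bounds puzzles, let $P$ be a local SUSP. Restricting $S$ to the summands indexed by $P$ leaves the direct sum $\bigoplus_{u\in P}S_u$. Slice rank is additive on direct sums [Gow21], so $\sum_{u\in P}\operatorname{sr}(S_u)\le\operatorname{sr}(S)$. If $P$ is balanced, averaging over column permutations gives $|P|\le\operatorname{sr}(S)/d(S)$. Balanced local SUSPs achieve the capacity, by the reductions in Section 3.3. Our proofs need additivity only in the special case of Lemma 1.

## 3 Bounding the Size of SUSPs

### 3.1 Sums of Matrix Products

Let $\langle n,n,n\rangle=\sum_{a,b,c\in[n]}x_{ab}y_{bc}z_{ca}$ be the matrix multiplication tensor. The following lemma is known. We include the leading-term argument of Sawin and Tao [ST16].

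**Lemma 1.** *The direct sum of $s$ copies of $\langle n,n,n\rangle$ has slice rank $sn^2$.*

*Proof.* The slice rank is at most $\dim X=sn^2$. For the converse, label the basis vectors of the $r$-th copy by elements of $\mathbb Z^4$:

$$x_{ab}\mapsto(r,a,-b,0),\qquad y_{bc}\mapsto(r,0,b,-c),\qquad z_{ca}\mapsto(-2r,-a,0,c).$$

The labels within each of the three bases are distinct. The labels of each triple in the support sum to zero. Order each basis lexicographically by label.

Suppose the tensor vanishes on $X'\times Y'\times Z'$. Call a basis vector of $X$ *leading* if it is the largest one occurring in some nonzero vector of $X'$. Exactly $\operatorname{codim}X'$ basis vectors are not leading. Do the same for $Y$ and $Z$.

Suppose a triple in the support consisted of three leading vectors. Take vectors of $X'$, $Y'$, $Z'$ that they lead, and expand the value of the tensor on them. Every other triple in the expansion has a lexicographically negative label sum, so it contributes zero. The value is therefore nonzero, a contradiction.

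Thus each of the $sn^3$ triples in the support contains a vector that is not leading. Each basis vector lies in $n$ of these triples, so the codimensions sum to at least $sn^2$. ∎

### 3.2 A Block Tensor of Small Slice Rank

**Lemma 2.** *Let $3\mid k$ and $n=3^{k/3}$. Over every field there is a block tensor $S$ of width $k$ such that $S_u\cong\langle n,n,n\rangle$ for every balanced $u$, and $\operatorname{sr}(S)\le3\kappa^kn^2$.*

*Proof.* Let $\mathcal A=\mathbb F[\xi,\eta]/(\xi^2,\eta^2)$. Its multiplication tensor is a Coppersmith–Winograd tensor, and in characteristic two it is the group algebra of $\mathbb Z_2^2$. Define a linear form $\lambda$ on $\mathcal A$ by

$$\lambda(1)=\lambda(\xi\eta)=1,\qquad\lambda(\xi)=\lambda(\eta)=0.$$

Its kernel $E$ has basis $\xi,\ \eta,\ 1-\xi\eta$. In this basis the pairing $(a,b)\mapsto\lambda(ab)$ has matrix

$$\begin{pmatrix}0&1&0\\1&0&0\\0&0&-1\end{pmatrix},$$

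so it is nondegenerate on $E$.

Consider the tensor $\Lambda(a,b,c)=\lambda^{\otimes k}(abc)$ on $\mathcal A^{\otimes k}$. This algebra has a basis of squarefree monomials in $2k$ variables. A product of three monomials, each of degree greater than $2k/3$, is zero. Hence

$$\operatorname{sr}(\Lambda)\le3\sum_{j\le2k/3}\binom{2k}{j}\le3\cdot2^{2k/3}\sum_{j=0}^{2k}\binom{2k}{j}2^{-j}=3\cdot2^{2k/3}(3/2)^{2k}=3\kappa^kn^2.$$

For a row $u$, let $X_u\subseteq\mathcal A^{\otimes k}$ be the tensor product whose $i$-th factor is $\mathbb F\cdot1$ if $u_i=1$, and $E$ otherwise. Define $Y_u$ and $Z_u$ in the same way with the symbols $2$ and $3$. Let $X,Y,Z$ be the external direct sums of these spaces. Let $S$ be $\Lambda$ composed with their natural maps to $\mathcal A^{\otimes k}$. Then $\operatorname{sr}(S)\le\operatorname{sr}(\Lambda)$.

If $(u,v,w)$ is blocked at column $i$, then two of the three factors in that column are $\mathbb F\cdot1$ and the third is $E$. Since $\lambda(E)=0$, the block vanishes. So $S$ is a block tensor.

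In a diagonal block, a column with symbol $1$ contributes a nondegenerate pairing of dimension three between $Y$ and $Z$. Symbol $2$ contributes one between $X$ and $Z$, and symbol $3$ one between $X$ and $Y$. For a balanced row, the product of these pairings is $\langle n,n,n\rangle$. ∎

By Lemma 1 this tensor has $d(S)=n^2$. This proves the upper bound in Theorem 2.

### 3.3 Local, General, and Simplifiable SUSPs

**Lemma 3.** *Every local $(s,k)$-SUSP has $s\le\kappa^k$.*

*Proof.* First suppose that the puzzle is balanced. Restricting the tensor of Lemma 2 to its rows gives a direct sum of $s$ copies of $\langle n,n,n\rangle$. Lemma 1 gives $sn^2\le3\kappa^kn^2$, so $s\le3\kappa^k$.

Now let $P$ be any local $(s,k)$-SUSP, and let $N\ge1$. Some subset $Q\subseteq P^N$ of size at least $s^N/(kN+1)^2$ consists of rows with the same symbol counts. The puzzle $Q\times\tau Q\times\tau^2Q$ is a balanced local SUSP of width $3kN$. Therefore

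$$\left(\frac{s^N}{(kN+1)^2}\right)^3\le3\kappa^{3kN}.$$

Take $3N$-th roots and let $N\to\infty$. ∎

*Proof of Theorem 1.* Lemma 3 covers local SUSPs. For a general $(s,k)$-SUSP, Proposition 1 and Lemma 3 give $s!\le\kappa^{sk}$. Since $s!>(s/e)^s$, we get $s<e\kappa^k$, and hence $C\le\kappa$.

If $P$ is a simplifiable $(s,k)$-SUSP, then every power $P^N$ is an SUSP. Thus $s^N<e\kappa^{kN}$ for all $N$, which gives $s\le\kappa^k$. ∎

## 4 No Block Tensor Gives a Smaller Exponent

We now take an arbitrary block tensor and turn a witness for its slice rank into much cheaper witnesses for its diagonal blocks. We do this one column at a time. The intermediate witnesses have to be fractional, so we begin by defining them.

Fix a real parameter $p\ge2$, which we choose at the end.

### 4.1 Filtrations and Covers

A *filtration* of a space $V$ is a function $\nu$ with $\nu(0)=-\infty$ and $\nu(v)\in[0,1]$ for $v\ne0$, such that $V^{\le t}=\{v:\nu(v)\le t\}$ is a subspace for every real $t$. A basis $(e_i)$ is *adapted* to $\nu$ if

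$$\nu\Big(\sum_ic_ie_i\Big)=\max\{\nu(e_i):c_i\ne0\}$$

for every nonzero combination. Any basis with weights in $[0,1]$ defines a filtration by this formula.

We use the standard fact that any two chains of subspaces have a common basis, meaning one in which every member of either chain is spanned by basis vectors. Thus any two filtrations of $V$ have a common adapted basis.

The *mass* of $\nu$, computed in any adapted basis, is

$$\|\nu\|=\sum_i\nu(e_i)^p=\int_0^1p\,t^{p-1}\operatorname{codim}V^{\le t}\,dt.\tag{2}$$

**Definition 4 (Cover).** Filtrations $\alpha,\beta,\gamma$ of $X,Y,Z$ *cover* a tensor $S$ if

$$S(x,y,z)\ne0\quad\Longrightarrow\quad\alpha(x)+\beta(y)+\gamma(z)\ge1.$$

The mass of the cover is $\|\alpha\|+\|\beta\|+\|\gamma\|$.

By trilinearity, it is enough to check this condition on adapted bases.

**Lemma 4.** *Every tensor $S$ has a cover of mass $\operatorname{sr}(S)$. If $S$ has a cover of mass $M$, then $\operatorname{sr}(S)\le3^pM$.*

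*Proof.* Take subspaces $X',Y',Z'$ that attain the slice rank. Give weight $0$ to their nonzero vectors and weight $1$ to all vectors outside them. This is a cover of mass $\operatorname{sr}(S)$.

Conversely, given a cover, $S$ vanishes on the product of the spans of the adapted basis vectors of weight less than $1/3$. Each remaining basis vector contributes at least $3^{-p}$ to the mass. ∎

### 4.2 Splitting One Column

Let $\nu$ be a filtration of $V=V_1\oplus V_0$, and let $\nu_1$ be its restriction to $V_1$. The space $V_0$ carries two natural filtrations, as a subspace and as a quotient:

$$\nu^+(v)=\nu(v),\qquad\nu^-(v)=\min_{w\in V_1}\nu(v+w).$$

Fix a basis $(e_i)$ of $V_0$ adapted to both. Let $\nu_0$ be the filtration defined by this basis and the weights

$$\nu_0(e_i)=\tfrac12\big(\nu^+(e_i)+\nu^-(e_i)\big).$$

We call $(\nu_1,\nu_0)$ a *splitting* of $\nu$. Its construction does not refer to any tensor. The next two lemmas show that splitting preserves covers and has a controlled effect on mass.

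**Lemma 5.** *Let $\alpha,\beta,\gamma$ cover a tensor $S$ on $(X_1\oplus X_0)\times(Y_1\oplus Y_0)\times(Z_1\oplus Z_0)$, and fix a splitting of each. Suppose that $S$ vanishes on $X_1\times Y_1\times Z_0$ and on $X_1\times Y_0\times Z_1$. Then $\alpha_1,\beta_0,\gamma_0$ cover the restriction of $S$ to $X_1\times Y_0\times Z_0$. The same holds with the roles of the three spaces permuted.*

*Proof.* Let $x\in X_1$, and let $y\in Y_0$ and $z\in Z_0$ belong to the bases used in the splittings. Suppose $S(x,y,z)\ne0$.

Choose $y'\in Y_1$ with $\beta(y+y')=\beta^-(y)$. Since $S(x,y',z)=0$, we have $S(x,y+y',z)\ne0$. Hence

$$\alpha(x)+\beta^-(y)+\gamma^+(z)\ge1.$$

Changing $z$ in place of $y$ gives

$$\alpha(x)+\beta^+(y)+\gamma^-(z)\ge1.$$

The average of the two inequalities is $\alpha_1(x)+\beta_0(y)+\gamma_0(z)\ge1$. ∎

**Lemma 6.** *Let $\mu=\frac34\exp\!\big(-\frac1{2(p-1)}\big)$. Every splitting satisfies*

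$$\mu\|\nu_1\|+\|\nu_0\|\le\|\nu\|.$$

*Proof.* Write $A_i=\nu^+(e_i)$ and $B_i=\nu^-(e_i)$, so that $B_i\le A_i$. Let $I=\{i:B_i<A_i\}$. We establish three estimates.

*The quotient.* Projection onto $V_0$ along $V_1$ maps $V^{\le t}$ onto $\{v\in V_0:\nu^-(v)\le t\}$, with kernel $V_1\cap V^{\le t}$. The codimensions therefore add, and (2) gives

$$\|\nu\|=\|\nu_1\|+\sum_iB_i^p.\tag{3}$$

*The partners in $V_1$.* For $i\in I$, choose $w_i\in V_1$ with $\nu(e_i+w_i)=B_i$. Take coefficients $(c_i)_{i\in I}$, not all zero, and let $A=\max\{A_i:c_i\ne0\}$. Then

$$\nu\Big(\sum c_ie_i\Big)=A\qquad\text{and}\qquad\nu\Big(\sum c_i(e_i+w_i)\Big)<A.$$

It follows that $\nu(\sum c_iw_i)=A$. Thus, for every $t$, the vectors $w_i$ with $A_i>t$ are linearly independent modulo $V_1\cap V^{\le t}$. By (2),

$$\sum_{i\in I}A_i^p\le\|\nu_1\|.\tag{4}$$

*A scalar inequality.* Put $\ell=p-1\ge1$, $\rho=2^{1/\ell}$, and $c=(2\rho-1)^{-\ell}$. For $A,B\ge0$, Hölder's inequality gives

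$$(A+B)^p\le\big(1+c^{-1/\ell}\big)^{\ell}\,(B^p+cA^p)=2^p(B^p+cA^p).\tag{5}$$

To estimate $c$, write $2\rho-1=\rho^2\big(1-(1-1/\rho)^2\big)$ and note that

$$(1-1/\rho)^2\le\frac{(\ln2)^2}{\ell^2}\le\frac1{2\ell^2}.$$

Bernoulli's inequality now gives $1/c\ge4\big(1-\frac1{2\ell}\big)$, and so $c\le\frac14\big(1+\frac1\ell\big)$. Consequently

$$1-c\ge\tfrac34\Big(1-\frac1{3\ell}\Big)\ge\tfrac34e^{-1/(2\ell)}=\mu.$$

Finally, apply (5) to the indices in $I$, and use $A_i=B_i$ for the others. With (3) and (4) this gives

$$\|\nu_0\|=\sum_i\Big(\frac{A_i+B_i}2\Big)^p\le\sum_iB_i^p+c\sum_{i\in I}A_i^p\le\|\nu\|-(1-c)\|\nu_1\|.$$

Since $1-c\ge\mu$, the lemma follows. ∎

The constant $\kappa$ comes from this lemma. As $p$ grows, $\mu$ tends to $3/4$, and

$$\frac3{2^{2/3}}\cdot\Big(\frac34\Big)^{1/3}=\kappa.$$

The first factor is the growth rate of the number of possible positions for one symbol in a balanced row. The second is a loss of $3/4$ for each occurrence of that symbol.

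### 4.3 Splitting All Columns

*Proof of Theorem 2.* The upper bound was proved in Section 3.2. For the lower bound, let $S$ be any block tensor of width $k$, where $3\mid k$.

For $0\le j\le k$ and $a\in\{0,1\}^j$, let $X[a]$ be the sum of the spaces $X_u$ over all rows $u$ such that, for every $i\le j$, we have $u_i=1$ exactly when $a_i=1$. Define $Y[b]$ and $Z[c]$ in the same way with the symbols $2$ and $3$. For $j<k$ we have $X[a]=X[a1]\oplus X[a0]$, and similarly for $Y$ and $Z$.

By Lemma 4, $S$ has a cover $\alpha,\beta,\gamma$ of mass $\operatorname{sr}(S)$. Start with $\alpha_a=\alpha$ for the empty string $a$. Recursively, let $(\alpha_{a1},\alpha_{a0})$ be a splitting of $\alpha_a$ along $X[a1]\oplus X[a0]$. Define $\beta_b$ and $\gamma_c$ likewise.

Write $|a|$ for the number of ones in $a$. Repeated use of Lemma 6 gives

$$\sum_{a\in\{0,1\}^k}\mu^{|a|}\big(\|\alpha_a\|+\|\beta_a\|+\|\gamma_a\|\big)\le\operatorname{sr}(S).\tag{6}$$

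We claim that if $a,b,c\in\{0,1\}^j$ satisfy $a_i+b_i+c_i=1$ for every $i\le j$, then $\alpha_a,\beta_b,\gamma_c$ cover $S$ on $X[a]\times Y[b]\times Z[c]$.

The claim holds for $j=0$. Suppose it holds for $(a,b,c)$, and consider the extension $(a1,b0,c0)$. The other two extensions are symmetric. Every triple of rows that contributes to

$$X[a1]\times Y[b1]\times Z[c0]\qquad\text{or}\qquad X[a1]\times Y[b0]\times Z[c1]$$

is blocked at column $j+1$. So $S$ vanishes on both products, and Lemma 5 proves the claim for the extension.

Now let $u$ be a balanced row, and let $a,b,c\in\{0,1\}^k$ indicate the positions of its three symbols. The block $S_u$ is a restriction of $S$ on $X[a]\times Y[b]\times Z[c]$. The claim and Lemma 4 give

$$\operatorname{sr}(S_u)\le3^p\big(\|\alpha_a\|+\|\beta_b\|+\|\gamma_c\|\big).$$

If $u$ is a uniformly random balanced row, then each of $a,b,c$ is uniform among the strings with $k/3$ ones. Averaging and using (6), we obtain

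$$d(S)\le\frac{3^p\operatorname{sr}(S)}{\binom k{k/3}\,\mu^{k/3}}.$$

Choose $p=1+\sqrt k$. Then $\mu^{k/3}=(3/4)^{k/3}e^{-\sqrt k/6}$. Also $\binom k{k/3}\ge(3/2^{2/3})^k/(k+1)$. Therefore

$$\operatorname{sr}(S)\ge\frac{\kappa^k}{3(k+1)\,(3e^{1/6})^{\sqrt k}}\;d(S).$$

Since $3e^{1/6}<4$, the theorem follows. ∎

## 5 New Limits on SUSP Size and on $\omega$

*Proof of Corollary 1.* By Theorem 1, each value of $c$ allowed in (1) is at most $\kappa$. Let

$$\omega_0=3\log_3(4/\kappa)=\log_3(1024/81)=10\log_32-4,$$

and put $h(m)=\ln m-\frac{\omega_0}3\ln(m-1)$. It suffices to show that $h(m)\ge\ln\kappa$ for every integer $m\ge3$.

On $m>1$, the function $h$ decreases until $m=3/(3-\omega_0)=4.34\ldots$ and increases afterwards. Its minimum over the integers is therefore at $4$ or $5$. We have $h(4)=\ln\kappa<0.541$ and $h(5)>0.542$. ∎

Table 1 places the puzzles of Anderson and Le next to the limits from Theorem 1. For $k\le5$ the maximum sizes are known from exhaustive search [AJX23].

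| $k$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|
| [AL23]: $s\ge$ | 14 | 23 | 35 | 52 | 78 | 128 | 196 |
| Theorem 1: $s\le$ | 25 | 44 | 75 | 129 | 222 | 382 | 656 |

**Table 1.** Bounds on the maximum size $s$ of a simplifiable SUSP of width $k$.

At any width, then, a search for SUSPs can improve the bound $2.505$ by less than $0.2$ through (1). In particular, it cannot reach $9/4$. Our results do not rule out SUSPs that beat the Coppersmith–Winograd refinements. That would take capacity about $1.672$, and Theorem 2 shows that the block slice rank bound cannot exclude it.

## 6 Conclusions

We proved that the SUSP capacity is at most $(3/2)^{4/3}$, and that simplifiable SUSPs obey this bound at every width with no extra factor. We also proved that this constant is the exact limit of the block slice rank bound over every field.

The true capacity remains open. A smaller upper bound would need something outside Definition 3, such as a tensor that depends on the puzzle, or a tensor parameter that can be exponentially smaller than slice rank. We also leave open the conjecture of Anderson and Le that simplifiable SUSPs attain the maximum SUSP size at every width. If it holds, the factor $e$ in Theorem 1 can be removed. Conversely, any $(s,k)$-SUSP with $s>(3/2)^{4k/3}$ would refute it.
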